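# Bayes-Optimal Inference in Deep Residual Networks in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a deep generative network is the prior in an inverse problem, its input and hidden states must be inferred from noisy measurements of its output. For random weights, the error of multi-layer approximate message passing (AMP) can be predicted exactly, but it need not be optimal. Many models have a hard phase, in which the algorithm stops far above the minimum mean squared error (MMSE). We prove that deep residual networks with a full-dimensional Gaussian input have no such phase. Take Gaussian weights, the usual $L^{-1/2}$ scaling, and any Lipschitz activation with any gain. Once the depth $L$ exceeds a constant that depends only on the activation, a multi-layer AMP algorithm attains the exact MMSE of every state as the width grows. This holds for every measurement spectrum and every noise level. The proof rests on a conservation law in the layer index, which also gives the MMSE at infinite depth by a single quadrature. The conclusion can fail completely if the input is low-dimensional.

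## I. Introduction

Generative networks, including invertible ones, are widely used as priors for denoising, inpainting and compressed sensing [2], [3]. Reconstruction then requires inference from the output back to the input, with the weights known. Inverting a network is NP-hard in the worst case [4]. For random expansive networks, the empirical risk has a favorable landscape [5], but such results do not identify the best possible error.

Message passing gives much sharper information. Manoel et al. [6] introduced multi-layer AMP. Fletcher and Rangan [1] introduced multi-layer vector AMP (ML-VAMP) and proved that a scalar state evolution (SE) predicts its error in wide random networks. They left open whether this error is optimal. The search for methods that are both efficient and optimal also motivates the sequel [7].

The answers so far are conditional. The MMSE is predicted by the global minimizer of a potential whose stationary points are the SE fixed points [8], [9]. The corresponding mutual information formula has been proved for feedforward networks with Gaussian weights [10]. Message passing is optimal if it happens to reach this minimizer. That condition must be checked for each model, and it fails on open sets of parameters even with one layer [11]. The work closest to ours is that of Aubin et al. [12], who evaluated these formulas and observed that the gap shrinks with depth in the feedforward architectures they studied.

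In this work, we show that for residual networks [13] with the standard depth scaling [14], the gap closes entirely at a finite depth. Our main result (Theorem 1) states that the SE has exactly one fixed point and that its errors are the true MMSEs. There is no condition on a potential, no convexity assumption, and no restriction on the signal-to-noise ratio (SNR). The measurement matrix need not be random. To our knowledge, no such guarantee was known for any class of deep priors with arbitrary activations.

Each block of the network is close to the identity, but their composition can be arbitrarily nonlinear. At high gain the output can be stably recovered from fewer measurements than unknowns, and message passing attains the exact threshold (Corollary 1). For sparse priors, the known efficient methods that reach the analogous threshold use specially designed matrices [15], [16]. Small steps alone do not explain the result: the same networks can have an extreme hard phase when the input is low-dimensional (Proposition 1).

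Several of our tools are borrowed. The algorithm combines the forward and reverse passes of [1] with the updates of [6], in the manner of graph-based AMP [17]. Its SE follows from a theorem of Yang [18]. Deducing optimality from the area under an error curve is an idea from coding theory, used for message passing in [19], [20]. The log-determinant series is that of invertible residual networks [21]. Mechanical descriptions of fixed points appear in the theory of spatial coupling [22]. The new ingredient is a Hamiltonian for inference along the depth of a network, together with a monotonicity property of its flow that excludes multiple fixed points.

## II. Res-AMP Algorithm

### A. Algorithm Overview

Put $\Delta=1/L$. The network and the measurements are
$$x_0\sim\mathcal N(0,I_N),\qquad x_{\ell+1}=a\,x_\ell+\sqrt\Delta\,U_\ell\,\phi(W_\ell x_\ell),\quad \ell=0,\dots,L-1,\tag{1}$$
$$y=Ax_L+w,\qquad w\sim\mathcal N(0,I).\tag{2}$$
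The activation $\phi$ is Lipschitz, nonconstant, and applied componentwise. The gain is absorbed in $\phi$ and the noise level in $A$. With $Z\sim\mathcal N(0,1)$, we set
$$c=\mathbb E\phi(Z)^2,\qquad a=\sqrt{1-c\Delta},$$
which keeps the signal power equal to one. We assume $L>c$. For a positively homogeneous activation such as the ReLU, the network without the factor $a$ reduces to (1) by rescaling $\phi$ and each $x_\ell$.

We call $x_0,\dots,x_L$ the *trunk*. The $\ell$-th *branch* computes $z_\ell=W_\ell x_\ell$ and $h_\ell=\phi(z_\ell)$, and returns $u_\ell=U_\ell h_\ell$. The problem is to estimate the trunk from $y$, given $A$ and the weights.

Write $A^{\mathsf T}A=O\,\mathrm{diag}(\lambda)\,O^{\mathsf T}$, and replace $(x_\ell,W_\ell,U_\ell)$ by $(O^{\mathsf T}x_\ell,W_\ell O,O^{\mathsf T}U_\ell)$. Then $\beta_L:=O^{\mathsf T}A^{\mathsf T}y$ is a sufficient statistic, with components $\lambda_nx_{L,n}+\mathcal N(0,\lambda_n)$.

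**Algorithm 1 (Res-AMP).** Set $\omega_\ell=\beta_\ell=\hat h_\ell=g_\ell=0$ for $\ell<L$. For $k=1,2,\dots$, perform these steps for all $\ell$:

1. Compute the trunk estimates $(\hat x_\ell,d_\ell)$ from $(\omega,\beta)$.
2. Set $p_\ell=W_\ell\hat x_\ell-e_\ell g_\ell$ and $b_\ell=U_\ell^{\mathsf T}d_\ell+R_\ell\hat h_\ell$.
3. Compute the branch estimates $(\hat h_\ell,g_\ell)$ from $(p_\ell,b_\ell)$.
4. Set $\omega_\ell=U_\ell\hat h_\ell-Q_\ell d_\ell$ and $\beta_\ell=W_\ell^{\mathsf T}g_\ell+G_\ell\hat x_\ell$.

Steps 2–4 apply to $\ell<L$. The scalars $(e_\ell,R_\ell)$ are updated in Step 1 and $(Q_\ell,G_\ell)$ in Step 3, using the SE of Section III-B. An iteration costs $O(LN^2)$ operations.

### B. Estimation Functions

*Trunk.* For component $n$, put $G_L=\lambda_n$ and $x_{\ell+1}=ax_\ell+\sqrt\Delta\,u_\ell$. Consider the Gaussian density on the scalars $(x_0,u_0,\dots,u_{L-1})$ proportional to
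$$\exp\Big(-\frac{x_0^2}{2}-\sum_{\ell<L}\frac{(u_\ell-\omega_\ell)^2}{2Q_\ell}+\sum_{\ell\le L}\Big(\beta_\ell x_\ell-\frac{G_\ell x_\ell^2}{2}\Big)\Big).\tag{3}$$
Let $\hat x_\ell,\hat u_\ell$ be the means, and put $d_\ell=(\hat u_\ell-\omega_\ell)/Q_\ell$. One forward and one reverse pass of a scalar Kalman smoother compute them.

*Branches.* For each component, consider the density proportional to
$$\exp\Big(-\frac{(z-p_\ell)^2}{2e_\ell}+b_\ell\phi(z)-\frac{R_\ell\phi(z)^2}{2}\Big).\tag{4}$$
Let $\hat z_\ell,\hat h_\ell$ be the means of $z$ and $\phi(z)$, and put $g_\ell=(\hat z_\ell-p_\ell)/e_\ell$.

## III. State Evolution Analysis and Optimality

### A. Large System Limit Model

We fix $L$ and $\phi$ and let $N\to\infty$. The matrices $W_\ell,U_\ell$ are $N\times N$ with i.i.d. $\mathcal N(0,1/N)$ entries, independent of each other and of $x_0,w$. The rotation in Section II-A preserves this law.

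The matrix $A$ is deterministic, with any number of rows. We assume that the $\lambda_n$ are uniformly bounded and that their empirical distribution converges weakly to the law of a variable $\Lambda$ with $\mathbb P(\Lambda>0)>0$. Denoising, inpainting, deblurring and compressed sensing are all included.

Posteriors and mutual informations are conditioned on the weights, and expectations average over them. We write
$$\mathrm{mmse}_\ell=\frac1N\,\mathbb E\big\|x_\ell-\mathbb E[x_\ell\mid y]\big\|^2 .$$

### B. State Evolution Equations

For $e\in(0,1]$ and $R\ge0$, consider the scalar channel
$$P\sim\mathcal N(0,1-e),\qquad Z=P+\mathcal N(0,e),\qquad B=R\,\phi(Z)+\mathcal N(0,R).\tag{5}$$
Define
$$\mathcal Q(e,R)=\mathbb E\operatorname{var}(\phi(Z)\mid P,B),\quad \mathcal G(e,R)=\frac{e-\mathbb E\operatorname{var}(Z\mid P,B)}{e^2},\quad \mathcal J(e,R)=2I(Z;B\mid P).\tag{6}$$
The SE starts from $Q_\ell=c$ and $G_\ell=0$ for $\ell<L$. With $v_0=1$ and $r_L=\Lambda$, each iteration computes
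$$v_{\ell+1}=\frac{a^2v_\ell}{1+G_\ell v_\ell}+\Delta Q_\ell,\qquad r_\ell=G_\ell+\frac{a^2r_{\ell+1}}{1+\Delta Q_\ell r_{\ell+1}},\tag{7}$$
$$e_\ell=\mathbb E\frac{v_\ell}{1+v_\ell r_\ell},\qquad R_\ell=\Delta\,\mathbb E\frac{r_{\ell+1}}{1+v_{\ell+1}r_{\ell+1}},\tag{8}$$
$$Q_\ell=\mathcal Q(e_\ell,R_\ell),\qquad G_\ell=\mathcal G(e_\ell,R_\ell).\tag{9}$$
The expectations are over $\Lambda$. Since $Q_\ell\le c$, we have $e_\ell\le v_\ell\le1$. A superscript $k$ denotes the iteration.

**Lemma 1.** For all $k$ and $\ell$, $\lim_N N^{-1}\mathbb E\|x_\ell-\hat x_\ell^k\|^2=e_\ell^k$. For continuous $f$,
$$\lim_N\frac1N\sum_nf(\lambda_n)\,\mathbb E(x_{L,n}-\hat x^k_{L,n})^2=\mathbb E\frac{f(\Lambda)v_L^k}{1+\Lambda v_L^k}.$$
As $k\to\infty$, the SE converges to a fixed point.

*Proof.* See Appendix B. ∎

Define the potential
$$\Psi=\sum_{\ell<L}\big[\ln(1+G_\ell v_\ell)+\mathcal J(e_\ell,R_\ell)-e_\ell G_\ell-R_\ell Q_\ell\big]+\mathbb E\ln(1+\Lambda v_L).\tag{10}$$

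**Theorem 1.** There is an $L_0$, depending only on upper bounds for $\mathrm{Lip}(\phi)$ and $|\phi(0)|$ and a lower bound for $\operatorname{var}\phi(Z)$, such that the following hold for every $L\ge L_0$ and every sequence $A$ as in Section III-A.

(a) The SE has exactly one fixed point. Denote its errors by $e_\ell^*$ and its potential by $\Psi^*$.

(b) $\lim_NN^{-1}I(x_0;y)=\Psi^*/2$.

(c) For every $\ell=0,\dots,L$,
$$\lim_{N\to\infty}\mathrm{mmse}_\ell=e_\ell^*,\qquad \lim_{k\to\infty}\lim_{N\to\infty}\frac1N\mathbb E\big\|\hat x^k_\ell-\mathbb E[x_\ell\mid y]\big\|^2=0 .$$

*Proof.* See Appendices C and D. ∎

Thus the posterior means of the input, the output and all intermediate states can be computed to any fixed accuracy in a number of iterations independent of $N$.

To see why the fixed point is unique, define
$$s(e)=\mathcal Q(e,0),\qquad \rho(e)=s(e)/e,\qquad \alpha_\ell=1-e_\ell/v_\ell .$$
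At a fixed point, the sequence $(-\ln e_\ell,\alpha_\ell)$ follows a discretization of Hamilton's equations for
$$H=c\,\alpha-\rho(e)\,\alpha(1-\alpha),\tag{11}$$
with $\ell/L$ as time. The condition $v_0=1$ leaves a one-parameter family of trajectories. Conservation of $H$ forces $\alpha_L$ to increase as $e_L$ decreases along this family. The measurements, on the other hand, require $(e_L,\alpha_L)=(e_A(v_L),\alpha_A(v_L))$, where
$$e_A(v)=\mathbb E\frac{v}{1+\Lambda v},\qquad \alpha_A(v)=\mathbb E\frac{\Lambda v}{1+\Lambda v}.\tag{12}$$
Both functions in (12) increase, so the two curves meet only once.

### C. The Limit of Infinite Depth

**Theorem 2.** There is exactly one pair $(e_{\rm in},v)\in(0,1)\times(0,\infty)$ such that, with $e_{\rm out}=e_A(v)<e_{\rm in}$ and $H=(1-e_{\rm in})(c-s(e_{\rm in}))$,
$$H=\alpha_A(v)\Big(c-\frac{s(e_{\rm out})}{v}\Big),\qquad \int_{e_{\rm out}}^{e_{\rm in}}\frac{de}{\sqrt{(s(e)-ce)^2+4H\,e\,s(e)}}=1 .\tag{13}$$
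As $L\to\infty$, the MMSEs $e_0^*$ and $e_L^*$ converge to $e_{\rm in}$ and $e_{\rm out}$. More generally, $e^*_{\lfloor tL\rfloor}$ converges to the lower limit of integration that makes the integral equal to $t$.

*Proof.* See Appendix E. ∎

## IV. Examples

*Compressed sensing at high gain.* Let $\delta=\mathbb P(\Lambda>0)$ be the number of independent measurements per unknown. Let $e_{\rm out}(T,S)$ be the output error of Theorem 2 for the activation $\sqrt T\phi$ and the matrix $\sqrt SA$.

**Corollary 1.** Suppose that $\delta_c:=1-\mathbb E\phi(Z)^2/\mathbb E\phi'(Z)^2>0$. Then $e_\infty(S)=\lim_{T\to\infty}e_{\rm out}(T,S)$ exists, and $e_\infty(S)\to0$ as $S\to\infty$ if and only if $\delta\ge\delta_c$.

For the centered ReLU, $\phi(z)=\max(z,0)-(2\pi)^{-1/2}$, the threshold is $\delta_c=1/\pi$. By Theorem 1 it is the threshold both for Res-AMP and for unrestricted estimators.

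*A low-dimensional input.* Now suppose that the first $\lfloor\kappa N\rfloor$ components of $x_0$ are $\mathcal N(0,1/\kappa)$ and the others are zero. Res-AMP uses this prior in (3).

**Proposition 1.** For every $q\in(0,1/6]$ there are $\kappa$, $\lambda$ and a Lipschitz $\phi$ such that, for $A=\sqrt\lambda I$ and all large $L$,
$$\limsup_N\mathrm{mmse}_L\le q,\qquad\text{while}\qquad \lim_N N^{-1}\mathbb E\|x_L-\hat x_L^k\|^2\ge1-q\quad\text{for every }k .$$

Both results are proved in Appendix E.

## V. Conclusions

Multi-layer message passing is Bayes-optimal for linear inverse problems whose prior is a sufficiently deep random residual network with a full-dimensional Gaussian input. This answers the optimality question of [1] for this architecture, and Proposition 1 shows that the condition on the input cannot be dropped. Our proof does not cover noise inside the network or general orthogonally invariant weights, and we have not optimized $L_0$. Since the posterior mean is now available at every noise level, efficient posterior sampling is a natural next problem.

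## Appendix A: The Scalar Branch Channel

In Appendices A and C, constants depend only on the bounds on $\phi$ listed in Theorem 1.

**Lemma 2.** The function $s$ is strictly increasing and concave, with $s\le c$. The function $\rho$ is nonincreasing from $\rho(0)=\mathbb E\phi'(Z)^2$ to $\rho(1)=\operatorname{var}\phi(Z)$, and strictly decreasing unless $\phi$ is affine. With $\xi=-\ln e$ and $D=\rho-s'$,
$$\frac{d\rho}{d\xi}=D\in[0,\rho(0)],\qquad \frac{dD}{d\xi}\ge-D .\tag{14}$$

*Proof.* Let $\phi_j$ be the orthonormal Hermite coefficients of $\phi$, and let $K(q)=\sum_j\phi_j^2q^j$. Then $K(1)=c$, $K'(1)=\mathbb E\phi'(Z)^2$, and $s(e)=K(1)-K(1-e)$. All derivatives of $K$ are nonnegative on $[0,1)$, which gives the first assertions. Taylor's theorem at $1-e$ gives $s\ge es'-e^2s''/2$, that is, $2D+es''\ge0$. Finally, $d\rho/d\xi=D$ and $dD/d\xi=D+es''$. ∎

**Lemma 3.** The functions (6) are smooth, and:

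(a) $\partial_R\mathcal J=\mathcal Q$ and $\partial_e\mathcal J=\mathcal G$.

(b) $\mathcal Q$ is nondecreasing in $e$ and nonincreasing in $R$. The reverse holds for $\mathcal G$, and $0\le\mathcal G\le CR$.

(c) As functions of $\xi=-\ln e$ and $\tau=eR$, the ratios $\bar q=\mathcal Q/e$ and $\bar g=\mathcal G/R$ are bounded on $[0,\infty)\times[0,1]$, as are their derivatives of each order. At $\tau=0$ they equal $\rho(e)$ and $s'(e)$.

*Proof.* Observing $P$ is equivalent to observing $Z$ in Gaussian noise at SNR $m=1/e-1$. Put $J(m,R)=2I(Z;P,B)=\ln(1+m)+\mathcal J$. The I-MMSE relation [23] gives $J_m=\mathbb E\operatorname{var}(Z\mid P,B)$ and $J_R=\mathcal Q$, which proves (a). We claim that
$$|\partial_m^i\partial_R^jJ|\le C_{ij}\,e^{i+j},\qquad i+j\ge1 .\tag{15}$$

The argument is a two-channel version of one in [24]. A *form of degree $n$* will mean a polynomial in the posterior central moments of $(Z,\phi(Z))$ that is homogeneous of total order $n$. By the Hölder and Jensen inequalities, its expected absolute value is at most
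$$C\,\mathbb E\big(|Z-P|+|\phi(Z)-\phi(P)|\big)^n\le C'e^{n/2}.$$

Realize the noise in $B$ as a Brownian motion at time $R$. The posterior mean of a monomial $\chi$ in $(Z,\phi(Z))$ is then a martingale, with diffusion coefficient $\operatorname{cov}(\chi,\phi(Z)\mid P,B)$. By Itô's formula, the drift of a form of degree $n$ is a polynomial of total order $n+2$ in the posterior moments. This drift is unchanged when the posterior law of $(Z,\phi(Z))$ is translated, so it is again a form. The same holds for $m$, with $Z$ in place of $\phi(Z)$. Expected forms are continuous in $(m,R)$ by uniform integrability. Since $J_m$ and $J_R$ are expected forms of degree two, smoothness and (15) follow.

Now $J_m(m,0)=e$, so
$$\bar q=e^{-1}J_R(m,\tau/e),\qquad \bar g=-e^{-2}\int_0^1J_{mR}(m,t\tau/e)\,dt .$$
Each derivative in $\xi$ or $\tau$ that falls on $J$ brings one factor $1/e$, which (15) cancels. Also $J_{mR}(m,0)=-e^2s'(e)$. This proves (c) and $\mathcal G\le CR$.

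Both posterior variances decrease in expectation as $m$ or $R$ increases. This gives all of (b) except the dependence of $\mathcal G$ on $e$. For that, the Itô computation gives $J_{mm}=-\mathbb E\operatorname{var}(Z\mid P,B)^2$, so
$$\partial_m\mathcal G=\mathbb E\big(1-\operatorname{var}(Z\mid P,B)/e\big)^2\ge0 .\qquad∎$$

## Appendix B: Proof of Lemma 1

We use the following result [18, Theorem 2.10 and Remark 2.12].

Fix a finite sequence of operations that starts from independent standard Gaussian vectors in $\mathbb R^N$. Each operation applies a polynomially bounded function componentwise, or multiplies by a matrix $M$. Here $M$ or $M^{\mathsf T}$ belongs to a fixed family of independent matrices with i.i.d. $\mathcal N(0,1/N)$ entries.

Attach to each vector a scalar random variable, denoted by the same letter. The initial vectors receive independent standard Gaussians, and componentwise functions act on the scalars. The product $Mx$ receives
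$$[Mx]+\sum_{x'}x'\;\mathbb E\frac{\partial x}{\partial[M^{\mathsf T}x']},\tag{16}$$
where the sum is over earlier products $M^{\mathsf T}x'$. Expected derivatives are defined by Stein's lemma when necessary. For each $M$, the variables $[Mx]$ are centered and jointly Gaussian, with $\mathbb E[Mx][Mx']=\mathbb E\,xx'$. The families for different $M$ are independent of one another and of the initial variables, with $M$ and $M^{\mathsf T}$ counted as different.

The theorem states that the empirical average of any polynomially bounded function of the components converges almost surely to its expectation.

*Regularity.* The trunk functions are linear, with coefficients continuous in $\lambda_n$. In every iteration $Q_\ell,R_\ell>0$. The density (4) is $\mathcal N(p,e)$ reweighted by $\exp(-R(\phi(z)-b/R)^2/2)\le1$. By Jensen's inequality, its relative entropy with respect to $\mathcal N(p,e)$ is $O(1+p^2+b^2)$, and hence so is its second moment. All estimation functions are therefore continuous and of at most linear growth.

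*Induction.* First let the $\lambda_n$ be i.i.d. copies of $\Lambda$, generated from a Gaussian vector. The true signals are computed first, so $z_\ell=[W_\ell x_\ell]$, $u_\ell=[U_\ell h_\ell]$ and $\mathbb Ex_\ell^2=1$. Suppose that before Step 1,
$$\omega_\ell=[U_\ell\hat h_\ell],\quad\beta_\ell=G_\ell x_\ell+[W_\ell^{\mathsf T}g_\ell],\quad \mathbb Eh_\ell\hat h_\ell=\mathbb E\hat h_\ell^2=c-Q_\ell,\quad\mathbb Eg_\ell^2=G_\ell .\tag{17}$$
This holds initially. It implies that $u_\ell-\omega_\ell\sim\mathcal N(0,Q_\ell)$ is independent of $\omega_\ell$, so (3) is the exact conditional law given $(\Lambda,\omega,\beta)$. Its forward variances and reverse precisions are (7). Therefore $\mathbb Ex_\ell\hat x_\ell=\mathbb E\hat x_\ell^2=1-e_\ell$ and $\mathbb Ed_\ell^2=R_\ell$.

Differentiating (3), and using Stein's lemma for the last identity, we obtain
$$\mathbb E\frac{\partial\hat x_\ell}{\partial\beta_\ell}=e_\ell,\qquad \mathbb E\frac{\partial d_\ell}{\partial\omega_\ell}=-R_\ell,\qquad \mathbb E\frac{\partial d_\ell}{\partial u_\ell}=\frac{\mathbb E\,d_\ell(u_\ell-\omega_\ell)}{Q_\ell}=R_\ell .$$
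By (16), Step 2 yields $p_\ell=[W_\ell\hat x_\ell]$ and $b_\ell=R_\ell h_\ell+[U_\ell^{\mathsf T}d_\ell]$. Thus $(p_\ell,z_\ell,b_\ell)$ has the law (5), and (4) is also an exact conditional law. The same three computations give
$$\mathbb E\frac{\partial\hat h_\ell}{\partial b_\ell}=Q_\ell,\qquad\mathbb E\frac{\partial g_\ell}{\partial p_\ell}=-G_\ell,\qquad\mathbb E\frac{\partial g_\ell}{\partial z_\ell}=G_\ell,$$
with the updated values (9). Step 4 then restores (17). This proves the two limits in the almost sure sense.

*General spectra.* The model is invariant under permutations of the trunk components. We may therefore arrange the given $\lambda_n$ in the same order as an i.i.d. sample $\tilde\lambda_n$, so that $N^{-1}\sum_n|\lambda_n-\tilde\lambda_n|\to0$. Run the algorithm on both problems with the same weights, input and standardized noise. The matrices have bounded norms, the componentwise functions are continuous with linear growth, and the i.i.d. run has bounded empirical fourth moments. By induction, corresponding vectors differ by $o(\sqrt N)$ in norm.

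The normalized errors are bounded by a polynomial in the matrix norms, $\|x_0\|^2/N$ and the normalized energy of the noise in $\beta_L$. They are uniformly integrable, so their expectations converge.

*Convergence.* By (7), (8) and Lemma 3(b), decreasing $Q$ and increasing $G$ has the same effect on their next values. The initialization is extreme, so the iterates are monotone. We have
$$R_\ell\le\Delta\,\mathbb Er_{\ell+1},\qquad G_\ell\le CR_\ell,\qquad r_\ell\le G_\ell+r_{\ell+1}.\tag{18}$$
Backward induction on $\ell$ bounds these quantities uniformly in $k$. Then $v_\ell$ and $e_\ell$ are bounded away from zero, and the limit is a fixed point by continuity. ∎

The proof applies unchanged in two variants used below. An extra observation of $x_j$ at SNR $\mu$ replaces $G_j$ by $G_j+\mu$ in the trunk. A known, bounded prior variance that varies with the component and has mean one makes $v_0$ random in (7) and (8).

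## Appendix C: Uniqueness of the Fixed Point

### A. The Layer Map

At a fixed point, $\alpha_\ell=\mathbb E[v_\ell r_\ell/(1+v_\ell r_\ell)]\in(0,1)$. We use the coordinates
$$\xi=-\ln e,\qquad\eta=\ln\frac{\alpha}{1-\alpha}.$$
Extend $\bar q$ and $\bar g$ to $\xi<0$ with bounded derivatives up to order three. The choice of extension is immaterial, since fixed points have $\xi_\ell\ge0$.

**Lemma 4.** For large $L$ there is a map $\Phi:\mathbb R^2\to\mathbb R^2$, independent of $A$, such that every fixed point satisfies $(\xi_{\ell+1},\eta_{\ell+1})=\Phi(\xi_\ell,\eta_\ell)$. Uniformly in $C^1(\mathbb R^2)$,
$$\Phi=\mathrm{id}+\Delta X+O(\Delta^2).$$
The field $X$ is bounded in $C^2$, and $X=\big(c+(2\alpha-1)\rho,\ D\big)$ for $\xi\ge0$. Moreover, writing $\xi_+$ for the first component of $\Phi$, we have $\partial\xi_+/\partial\xi>0$ and $\partial\xi_+/\partial\eta>0$ wherever $\xi\ge-\sqrt\Delta$.

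*Proof.* Drop the index $\ell$, and mark quantities at $\ell+1$ by a subscript $+$. Put
$$\tilde v=\frac{v}{1+Gv},\qquad\tilde\Delta=\frac\Delta{a^2},\qquad\gamma=\frac{\tilde vR}{\tilde\Delta}.$$
From (7),
$$\frac{v}{1+vr}=\tilde v\Big(1-\frac{a^2\tilde v\,r_+}{1+v_+r_+}\Big).$$
Averaging gives $e=\tilde v(1-\gamma)$, so $\gamma\in(0,1)$. Also $R=\Delta\alpha_+/v_+$, $v_+=a^2\tilde v+\Delta Q$ and $e_+=v_+(1-\alpha_+)$. These give the exact identities
$$\alpha=\gamma+eG,\qquad\alpha_+=\gamma+RQ,\qquad \tau=eR=\tilde\Delta\gamma(1-\gamma),\qquad Re_+=\Delta\alpha_+(1-\alpha_+).\tag{19}$$

By (9), $eG=\tau\bar g$ and $RQ=\tau\bar q$. With $\zeta=\ln(\gamma/(1-\gamma))$, the identities become
$$\begin{aligned}\eta&=\zeta+\ln\frac{1+\tilde\Delta(1-\gamma)\bar g}{1-\tilde\Delta\gamma\bar g}&&=\zeta+\Delta s'+O(\Delta^2),\\ \eta_+&=\zeta+\ln\frac{1+\tilde\Delta(1-\gamma)\bar q}{1-\tilde\Delta\gamma\bar q}&&=\zeta+\Delta\rho+O(\Delta^2),\\ \xi_+&=\xi-\ln\big[a^2(1+\tilde\Delta(1-\gamma)\bar q)(1-\tilde\Delta\gamma\bar q)\big]&&=\xi+\Delta\big(c+(2\gamma-1)\rho\big)+O(\Delta^2).\end{aligned}$$
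For $\xi<0$, the symbols $\rho$ and $s'$ stand for the extensions at $\tau=0$. Note that $\tau\le\tilde\Delta/4$, whatever the SNR of the measurements. Hence Lemma 3(c) bounds the remainders, and their first derivatives in $(\xi,\gamma)$, uniformly by $C\Delta^2$.

For large $L$, the first equation has a unique solution $\zeta(\xi,\eta)=\eta+O(\Delta)$, with the error bounded in $C^1$. Substituting it in the other two defines $\Phi$ and gives the expansion. Finally, $\partial\xi_+/\partial\xi=1+O(\Delta)$, and $\partial\xi_+/\partial\eta$ has the sign of $\partial\xi_+/\partial\gamma=2\Delta\rho+O(\Delta^2)$. This is positive in the stated region, where $\rho\ge\operatorname{var}\phi(Z)-O(\sqrt\Delta)$. ∎

### B. The Conservation Law

The condition $v_0=1$ reads $e_0=1-\alpha_0$, or $\xi_0=\ln(1+\exp\eta_0)$. Starting from this point, consider the flow of $X$:
$$\dot\xi=c+(2\alpha-1)\rho,\qquad\dot\eta=D .\tag{20}$$
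Write $\partial$ for the derivative with respect to $\eta_0$.

**Lemma 5.** For every $\eta_0\in\mathbb R$ and $t\in[0,1]$, we have $\dot\xi>0$, $\partial\xi>0$ and $\partial\eta\ge\exp(-c-\rho(0))$.

*Proof.* By (14), the system (20) is $\dot\xi=H_\alpha$, $\dot\alpha=-H_\xi$, with $H$ as in (11). Hence $H$ keeps its initial value
$$H=\alpha_0\big(c-s(1-\alpha_0)\big).$$
By Lemma 2, this value is positive and increasing in $\eta_0$. Positivity gives $\dot\xi=H/\alpha+\rho\alpha>0$, so the trajectory remains in $\xi>0$. Monotonicity gives, at every time,
$$0\le\partial H=\alpha(1-\alpha)\big(\dot\xi\,\partial\eta-D\,\partial\xi\big).\tag{21}$$

Initially $\partial\xi=\alpha_0$ and $\partial\eta=1$. While both remain positive, (14) and (21) give
$$\frac{d}{dt}\partial\eta=\frac{dD}{d\xi}\,\partial\xi\ge-D\,\partial\xi\ge-\dot\xi\,\partial\eta\ge-(c+\rho(0))\,\partial\eta,$$
$$\frac{d}{dt}\partial\xi=(2\alpha-1)D\,\partial\xi+2\rho\,\alpha(1-\alpha)\,\partial\eta\ge-\rho(0)\,\partial\xi .$$
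Thus neither reaches zero, and the bound follows. ∎

### C. Proof of Theorem 1(a)

For $\eta_0\in\mathbb R$, let $(\xi_\ell,\eta_\ell)$ be the orbit of $\Phi$ from the initial point above. Apply the discrete Grönwall inequality to this orbit and to its linearization. By Lemma 4, the orbit and its $\eta_0$-derivative are within $C\Delta$ of those of (20) at time $\ell\Delta$, uniformly in $\eta_0$ and $\ell\le L$.

For $L\ge L_0$, Lemma 5 therefore gives $\partial\eta_\ell>0$ and $\xi_\ell\ge-\sqrt\Delta$ for all $\ell$. The last assertion of Lemma 4 then gives $\partial\xi_\ell>0$ by induction.

Both functions in (12) have positive derivatives. The curve they describe is therefore a graph $\xi=\xi_A(\eta)$ over an open interval, with $\xi_A'<0$. A fixed point must satisfy
$$\xi_L(\eta_0)-\xi_A(\eta_L(\eta_0))=0 .\tag{22}$$
The left side is defined on an interval and has a positive derivative. It has at most one root, and that root is simple. By (19), the root determines all $(e_\ell,R_\ell)$, and hence the fixed point. Existence follows from Lemma 1. ∎

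We record one consequence. The quantity $\ln v=\ln(1+\exp\eta)-\xi$ vanishes at $\ell=0$ and changes by $O(\Delta)$ per layer. Hence, uniformly in $A$ and $L\ge L_0$,
$$C^{-1}\le v_\ell\le1,\qquad|\eta_\ell-\eta_L|\le C .\tag{23}$$

## Appendix D: Proof of Theorem 1(b) and (c)

We embed the problem in a family. Replace each $\lambda_n$ by $\lambda_n(\theta)$, where
$$\lambda(\theta)=\theta\lambda\quad(0\le\theta\le1),\qquad\lambda(\theta)=\lambda+\theta-1\quad(\theta\ge1).$$
Fix $j\le L$, and add an observation $\sqrt\mu\,x_j+\mathcal N(0,I)$. Let $i_N(\theta,\mu)$ be $2/N$ times the mutual information between $x_0$ and all observations.

Let $\Psi(\theta,\mu)$ be the potential at the limit of the SE. Here $G_j+\mu$ replaces $G_j$ in (7) and in the logarithms of (10), with the convention $G_L=\Lambda(\theta)$. The original problem is $(\theta,\mu)=(1,0)$.

### A. The Area Inequality

Since the root of (22) is simple, the fixed point at $\mu=0$ is continuous and piecewise $C^1$ in $\theta>0$.

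Now fix $\theta_1>1$. For $\theta\in[1,\theta_1]$ and $\mu\le1$, the bounds (18), with $\mu$ added to the bound on $r_j$, confine all fixed points to a compact set. By uniqueness at $\mu=0$, they converge to the unperturbed fixed point as $\mu\to0$, uniformly in $\theta$. The extra observation replaces $1/v_j$ by $1/v_j+\mu$. It therefore inserts the smooth map $\alpha_j\mapsto\alpha_j-\mu e_j$ into the orbit that defines (22). By the implicit function theorem, the fixed point is unique and $C^1$ in $(\theta,\mu)$ for $\theta\in[1,\theta_1]$ and small $\mu\ge0$.

Next we differentiate $\Psi$. Backward induction in (7) shows that $\sum_{i=\ell}^L\ln(1+G_iv_i)$ equals $\ln(1+r_\ell v_\ell)$ plus terms that involve neither $v_\ell$ nor $G_\ell$. So the logarithmic part of (10) has derivative $e_\ell$ in $G_\ell$ and $R_\ell$ in $Q_\ell$, with these values given by (8). Together with Lemma 3(a), this shows that $\Psi$ is stationary in $(e,R,Q,G)$ at a fixed point. Hence
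$$\partial_\theta\Psi=\mathbb E\frac{\Lambda'(\theta)\,v_L}{1+\Lambda(\theta)v_L},\qquad\partial_\mu\Psi=e_j .\tag{24}$$
Also $\Psi(\theta,0)\to0$ as $\theta\to0$, because (18) gives $R_\ell,G_\ell=O(\theta)$.

By the I-MMSE relation, $\partial_\theta i_N$ is the average over $n$ of $\lambda_n'(\theta)$ times the MMSE of $x_{L,n}$. It is bounded, and it is at most the same average for Res-AMP. Lemma 1, with $k\to\infty$, gives $\limsup_N\partial_\theta i_N\le\partial_\theta\Psi$. Fatou's lemma yields
$$\limsup_N\big[i_N(\theta',\mu)-i_N(\theta,\mu)\big]\le\Psi(\theta',\mu)-\Psi(\theta,\mu).\tag{25}$$
This holds for $\mu=0$ and all $0\le\theta<\theta'$. It also holds for $(\theta,\theta')=(1,\theta_1)$ and small $\mu$.

### B. The Total Area

**Lemma 6.** For $\theta>1$,
$$\liminf_Ni_N(\theta,0)\ge\ln(\theta-1)+2L\ln a .$$
As $\theta\to\infty$, $\Psi(\theta,0)=\ln\theta+2L\ln a+o(1)$, and $e_\ell(\theta)\to0$ for every $\ell$.

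*Proof.* Enlarge $L_0$ so that $9\sqrt\Delta\,\mathrm{Lip}(\phi)\le a/2$. With probability tending to one, all weight matrices have norm at most $3$. On this event each block is a bi-Lipschitz bijection of $\mathbb R^N$. Its Jacobian is almost everywhere $aI+\sqrt\Delta\,U_\ell M_\ell$, where $M_\ell=\mathrm{diag}(\phi'(z_\ell))W_\ell$, and
$$\ln\det(aI+\sqrt\Delta\,U_\ell M_\ell)=N\ln a-\sum_{i\ge1}\frac1i\Big(-\frac{\sqrt\Delta}{a}\Big)^i\operatorname{tr}(U_\ell M_\ell)^i .$$
The $i$-th term is at most $N2^{-i}$ in absolute value.

The matrix $U_\ell$ is independent of $M_\ell$. For a fixed $M$ of bounded norm, Gaussian integration by parts writes $\mathbb E\operatorname{tr}(UM)^i$ as a sum of $i-1$ terms $N^{-1}\mathbb E\operatorname{tr}(P_1P_2^{\mathsf T})$, where $P_1,P_2$ are products of $U$ and $M$. The mean is therefore $O(1)$, and so is the variance, by the Gaussian Poincaré inequality. Thus, on the event above, the series is $o(N)$ in $L^1$.

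Changing variables shows that the differential entropy of $x_L$, averaged on this event, equals that of $x_0$ plus $NL\ln a+o(N)$. Adding independent noise cannot decrease entropy. On this event the mutual information is therefore at least $\frac12\sum_n\ln\lambda_n(\theta)$ plus this change in entropy. Off the event it is nonnegative. This proves the first claim.

Now let $\theta\to\infty$. By (23), $\alpha_L\to1$, and then $\alpha_\ell\to1$ for all $\ell$. Hence $e_\ell\to0$ and $\tau_\ell\to0$. By Lemma 3, $Q_\ell=O(e_\ell)$, while $\mathcal J(e_\ell,R_\ell)$, $e_\ell G_\ell$ and $R_\ell Q_\ell$ are $O(\tau_\ell)$. From (7) and (23),
$$\ln(1+G_\ell v_\ell)=2\ln a+\ln v_\ell-\ln v_{\ell+1}+o(1).$$
Summing over $\ell$ and adding $\mathbb E\ln(1+\Lambda(\theta)v_L)=\ln\theta+\ln v_L+o(1)$ completes the proof. ∎

### C. Conclusion of the Proof

Applying (25) on $[0,\theta]$ gives $\limsup_Ni_N(\theta,0)\le\Psi(\theta,0)$. Applying it on $[\theta,\theta']$ gives
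$$\liminf_Ni_N(\theta,0)\ge\Psi(\theta,0)+\big[\liminf_Ni_N(\theta',0)-\Psi(\theta',0)\big].$$
By Lemma 6, the bracket is at least $-o(1)$ as $\theta'\to\infty$. So $i_N(\theta,0)\to\Psi(\theta,0)$ for every $\theta$, which proves (b).

The function $i_N$ is nondecreasing and concave in $\mu$, and its derivative at $(1,0)$ is $\mathrm{mmse}_j$. Using $i_N(\theta_1,\mu)\ge i_N(\theta_1,0)$ and (25), for small $\mu>0$ we get
$$\begin{aligned}\mu\liminf_N\mathrm{mmse}_j&\ge\liminf_Ni_N(1,\mu)-\Psi(1,0)\\&\ge\big[\Psi(1,\mu)-\Psi(1,0)\big]-\big[\Psi(\theta_1,\mu)-\Psi(\theta_1,0)\big].\end{aligned}$$
Divide by $\mu$ and let $\mu\to0$. By (24), $\liminf_N\mathrm{mmse}_j\ge e_j^*-e_j(\theta_1)$. The last term vanishes as $\theta_1\to\infty$, by Lemma 6.

Lemma 1 gives $\limsup_N\mathrm{mmse}_j\le e_j^*$. Finally, by orthogonality, the normalized squared distance from $\hat x_j^k$ to the posterior mean tends to $e_j^k-e_j^*$. This proves (c). ∎

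## Appendix E: Infinite Depth and the Examples

### A. Proof of Theorem 2

By (12) and (23), the value $\eta_0$ of the fixed point stays in a compact set as $L\to\infty$. By the approximation in Appendix C, every limit point starts a trajectory of (20) that ends on the curve (12) at time one. Lemma 5 shows that there is only one such trajectory, so the fixed points converge to it.

Along this trajectory $H=(1-e_{\rm in})(c-s(e_{\rm in}))$. Since $\rho(1-\alpha)=s/v$ at the endpoint, conservation of $H$ is the first equation in (13). Squaring the first equation of (20) gives $\dot\xi^2=(c-\rho)^2+4\rho H$, so
$$\dot e=-\sqrt{(s-ce)^2+4Hes}\,.$$
This gives the integral formulas.

Conversely, take a solution of (13). The trajectory that starts at $e_{\rm in}$ reaches $e_{\rm out}$ at time one. Its final value of $\alpha$ and $\alpha_A(v)$ are both positive roots of $\rho\alpha^2+(c-\rho)\alpha=H$. As $H>0$, they coincide. So this is the unique trajectory above. ∎

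### B. Proof of Corollary 1

Let $c,s,\rho,H$ refer to $\phi$, and let (12) refer to $\sqrt SA$. The gain $\sqrt T$ changes (13) only by making the integral equal to $T$. We have $v\le1$, and $H>0$ implies $c>\rho(e_{\rm out})(1-\alpha_A(v))$.

If $v\to0$ along a sequence $T\to\infty$, then $c\ge\rho(0)$, contrary to $\delta_c>0$. So $v$, $e_{\rm out}$ and $\alpha_A(v)$ are bounded away from zero. The integrand in (13) is then $O(H^{-1/2})$, which forces $H\to0$. Every limit point of $v$ satisfies
$$\alpha_A(v)=1-\frac{c}{\rho(e_A(v))}.\tag{26}$$
The left side increases in $v$ and the right side decreases, so the limit exists.

Always $\alpha_A<\delta$. If $\delta<\delta_c=1-c/\rho(0)$, then (26) keeps $e_\infty(S)$ away from zero. Conversely, suppose that $e_\infty(S)\ge e_1>0$ along a sequence $S\to\infty$. Then $v\ge e_1$ and $\alpha_A(v)\to\delta$. Since $\delta_c>0$, the activation is not affine, and (26) gives $\delta\le1-c/\rho(e_1)<\delta_c$. ∎

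### C. Proof of Proposition 1

Let $\phi$ be the multiple of $|z|-\sqrt{2/\pi}$ with $\mathbb E\phi(Z)^2=c$, where $c$ will be large. Its first two Hermite coefficients vanish, and $\mathbb E\phi'(Z)^2<3c$. Hence
$$s(e)\ge c\big(1-(1-e)^2\big),\qquad s'(e)\le3c(1-e).\tag{27}$$
Set $\lambda=q/20$, $\kappa=2(1+c)\exp(-c/3)$ and $\vartheta=1-c\Delta/3$.

*The algorithm.* Here $v_0$ is random, with $\mathbb Ev_0=1$ and $\mathbb Ev_0^2=1/\kappa$. We show that for large $L$ the SE preserves the bounds
$$Q_\ell\ge c(1-2q^2),\qquad G_\ell\le\tfrac23c\Delta\lambda\,\vartheta^{L-\ell-1}\qquad(\ell<L),\tag{28}$$
which hold initially. They imply $r_\ell\le\lambda\vartheta^{L-\ell}$ and $R_\ell\le\Delta\lambda\vartheta^{L-\ell-1}$.

Given only $\omega$ and $v_0$, the scalar $x_\ell$ has expected variance at least $1-2q^2$. Its covariance with $x_i$ lies in $[0,1+a^iv_0]$. Gaussian observations of precisions $G_i$ reduce this variance by at most $\sum_iG_i\operatorname{cov}(x_\ell,x_i)^2$. Using $G_L=\lambda$ and $a^2\le\vartheta$, for large $L$ we obtain
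$$1-e_\ell\le2q^2+\sum_{i\le L}G_i\Big(3+\frac{a^{2i}}{\kappa}\Big)\le2q^2+9\lambda+\frac{(1+c)\lambda\vartheta^{L-1}}{\kappa}\le2q^2+10\lambda\le q .$$
By Lemma 3(c) and (27), the updated values satisfy $Q_\ell\ge c(1-q^2)-O(\Delta)$ and $G_\ell\le(c/2+O(\Delta))R_\ell$. So (28) persists, and $e_L^k\ge1-q$ for every $k$.

*The MMSE.* Let $\tilde x_0$ have the same law as $x_0$ and be jointly Gaussian with it, with componentwise correlation $1-\epsilon_0$, where $\epsilon_0=\exp(-3c)$. Pass it through the same network. By the theorem quoted in Appendix B, $N^{-1}\mathbb E\|x_\ell-\tilde x_\ell\|^2\to2\epsilon_\ell$, where
$$\epsilon_{\ell+1}=a^2\epsilon_\ell+\Delta s(\epsilon_\ell)\le(1+2c\Delta)\epsilon_\ell .$$
Hence $\epsilon_L\le\exp(-c)$, and
$$I(x_0;y)\le I(x_0;\tilde x_0)+\frac\lambda2\,\mathbb E\|x_L-\tilde x_L\|^2\le N\Big(\frac32c\kappa+\lambda\exp(-c)\Big)+o(N).$$
The I-MMSE relation gives $\mathrm{mmse}_L\le2I(x_0;y)/(\lambda N)$. The resulting bound is below $q$ when $c$ is large. ∎

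## References

[1] A. K. Fletcher and S. Rangan, "Inference in deep networks in high dimensions," arXiv:1706.06549, 2017.

[2] A. Bora, A. Jalal, E. Price, and A. G. Dimakis, "Compressed sensing using generative models," *Proc. ICML*, 2017.

[3] M. Asim, M. Daniels, O. Leong, A. Ahmed, and P. Hand, "Invertible generative models for inverse problems: Mitigating representation error and dataset bias," *Proc. ICML*, 2020.

[4] Q. Lei, A. Jalal, I. S. Dhillon, and A. G. Dimakis, "Inverting deep generative models, one layer at a time," *Proc. NeurIPS*, 2019.

[5] P. Hand and V. Voroninski, "Global guarantees for enforcing deep generative priors by empirical risk," *Proc. COLT*, 2018.

[6] A. Manoel, F. Krzakala, M. Mézard, and L. Zdeborová, "Multi-layer generalized linear estimation," *Proc. IEEE ISIT*, 2017.

[7] P. Pandit, M. Sahraee-Ardakan, S. Rangan, P. Schniter, and A. K. Fletcher, "Inference with deep generative priors in high dimensions," *IEEE J. Sel. Areas Inf. Theory*, 2020.

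[8] G. Reeves, "Additivity of information in multilayer networks via additive Gaussian noise transforms," arXiv:1710.04580, 2017.

[9] M. Gabrié et al., "Entropy and mutual information in models of deep neural networks," *Proc. NeurIPS*, 2018.

[10] H.-B. Chen and J. Xia, "Free energy of multi-layer generalized linear models," *Commun. Math. Phys.*, 2023.

[11] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.*, 2019.

[12] B. Aubin, B. Loureiro, A. Baker, F. Krzakala, and L. Zdeborová, "Exact asymptotics for phase retrieval and compressed sensing with random generative priors," arXiv:1912.02008, 2019.

[13] K. He, X. Zhang, S. Ren, and J. Sun, "Deep residual learning for image recognition," *Proc. CVPR*, 2016.

[14] S. Hayou et al., "Stable ResNet," *Proc. AISTATS*, 2021.

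[15] F. Krzakala, M. Mézard, F. Sausset, Y. Sun, and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, 2012.

[16] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, 2013.

[17] C. Gerbelot and R. Berthier, "Graph-based approximate message passing iterations," arXiv:2109.11905, 2021.

[18] G. Yang, "Tensor programs III: Neural matrix laws," arXiv:2009.10685, 2020.

[19] A. Montanari and D. Tse, "Analysis of belief propagation for non-linear problems: The example of CDMA," *Proc. IEEE ITW*, 2006.

[20] Y. Deshpande and A. Montanari, "Information-theoretically optimal sparse PCA," *Proc. IEEE ISIT*, 2014.

[21] J. Behrmann, W. Grathwohl, R. T. Q. Chen, D. Duvenaud, and J.-H. Jacobsen, "Invertible residual networks," *Proc. ICML*, 2019.

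[22] K. Takeuchi, T. Tanaka, and T. Kawabata, "A phenomenological study on threshold improvement via spatial coupling," *IEICE Trans. Fundamentals*, 2012.

[23] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[24] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, 2011.
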